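# Run-Time Limits of Paired Crossover in Noisy Environments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Paired crossover turns two parents into two complementary children and keeps the one that appears fitter. With random mating it is known to solve onemax with Gaussian noise of variance $n$ in $O(n\log^2 n)$ evaluations. We ask what the best mating scheme chosen in advance of the run can achieve, with mutation allowed. For noise variance $n\le\sigma^2\le n^{O(1)}$ the answer is $\sigma^2(\log n)^{\alpha+o(1)}$ evaluations. The constant $\alpha$ is defined by an extremal problem on graphs, and we prove that $1.1\le\alpha\le\log_2 3$. In particular, at variance $n$ a recursive scheme needs only $O(n\log^{1.585}n)$ evaluations, no scheme of this kind matches the $O(n\log n)$ of bitwise voting, and the original algorithm needs $\Omega(n\log^2 n)$ whatever its population size.

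**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Theory

**Keywords:** Lower bounds; uniform crossover; noisy optimisation; pedigrees.

## 1. INTRODUCTION

The purpose of this paper is to find out how efficiently crossover and selection can extract a weak signal from a noisy fitness function. Prügel-Bennett, Rowe and Shapiro [7] showed that their paired-crossover evolutionary algorithm (PCEA) solves onemax with Gaussian noise of variance $n$ in $O(n\log^2 n)$ evaluations. One logarithm comes from the number of generations, and the other from the population needed to prevent fixation. We show that part, but not all, of the second logarithm can be removed by changing who mates with whom.

Earlier work had established that populations help against much weaker noise [3]. Friedrich et al. [2] proved that the compact genetic algorithm copes with any polynomial Gaussian variance in polynomial time. Rowe and Aishwaryaprajna [8] later obtained $O(\sigma^2\log n)$ evaluations for variance $\sigma^2\ge n$, by taking a bitwise vote among the winners of many tournaments between random strings. Their operator combines all the winners at once, which leaves open whether repeated two-parent recombination can do as well. Lower bounds caused by genetic drift are known for estimation-of-distribution algorithms without noise, see for example [10]. We know of no published bound that applies to all mating structures.

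We call a mating scheme chosen in advance a *pedigree*. A pedigree may use islands, spatial structure, overlapping generations, archives, changing population sizes, gene pools and mutation. As in the PCEA, fitness is used only to choose between two complementary children, each evaluated once. The paper makes two contributions, both for $n\le\sigma^2\le n^{O(1)}$.

The first is a pedigree that solves noisy onemax in $O(\sigma^2(\log n)^{\log_2 3})$ evaluations. It performs two independent runs, breeds a third run from their results, and applies this rule recursively. To our knowledge this is the best bound for an algorithm using only uniform crossover and selection. We also prove that the PCEA needs $\Omega(\sigma^2\log^2n)$ evaluations for every population size. Thus the analysis in [7] is tight, and the gain cannot be obtained by tuning.

The second, and main, contribution is a lower bound for all pedigrees. We define a combinatorial constant $\alpha$ and show that $\Omega(\sigma^2\log^\alpha n)$ evaluations are necessary, while $O(\sigma^2\log^{\alpha+\varepsilon}n)$ suffice for every $\varepsilon>0$. We prove that $\alpha\ge1.1$, so every pedigree is slower than voting by a power of $\log n$. We do not determine the exact value of $\alpha$.

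Two of the ideas we use have a long history. Substituting a network into itself to reduce its error goes back to Moore and Shannon [6], and the limits of such amplification for read-once formulas were studied by Boppana [1]. Our three-run rule has the same form as Schapire's boosting recursion [9], whose third learner also works where the first two disagree. The lower bound uses a reduced form of the ancestral selection graph of Krone and Neuhauser [5]. The key step here is a bound on its size that holds in every pedigree.

Section 2 gives our tools and defines the algorithms. Section 3 studies an idealised process at a single site. Section 4 transfers the results to noisy onemax, and section 5 discusses what remains open.

## 2. BACKGROUND MATERIAL

We first record two change-of-measure inequalities and then describe the class of algorithms. Logarithms are natural unless a base is shown.

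### 2.1 Proof Tools

Besides Jensen's inequality and Kolmogorov's maximal inequality for martingales, we need the following standard facts.

**THEOREM 1.** *Let $\mu$ and $\nu$ be probability distributions with the same finite support, and let $\mathrm{KL}(\mu\|\nu)=\sum_x\mu(x)\log(\mu(x)/\nu(x))$. For every event $E$,*

$$\nu(E)\le 2\mu(E)+2\,\mathrm{KL}(\mu\|\nu),\tag{1}$$

$$\mu(E)^2\le\nu(E)\sum_x\frac{\mu(x)^2}{\nu(x)}.\tag{2}$$

◇

PROOF. The triangle inequality, followed by $-\log y\ge1-y$ with $y=\sqrt{\nu(x)/\mu(x)}$, gives

$$\left(\sqrt{\nu(E)}-\sqrt{\mu(E)}\right)^2\le\sum_x\left(\sqrt{\nu(x)}-\sqrt{\mu(x)}\right)^2\le\mathrm{KL}(\mu\|\nu).$$

This implies (1). Inequality (2) is Cauchy–Schwarz. □

### 2.2 Paired Crossover on a Pedigree

An evaluation of $\mathbf X\in\{0,1\}^n$ returns $\sum_iX_i+\sigma\eta$, where $\eta\sim\mathcal N(0,1)$ is drawn afresh each time. A run *succeeds* if it evaluates the all ones string.

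A *pedigree* is a finite sequence of nodes. In a run, each node $v$ in turn receives a string $\mathbf X^v$. There are three kinds of node.

- A *founder* receives a uniformly random string.
- A *blend* has a specified probability distribution on the earlier nodes. Independently at each site, it draws a node from this distribution and copies that node's bit.
- A *mating* has two specified earlier nodes as parents. Their bits are exchanged with probability $1/2$, independently at each site, giving two complementary children. Both are evaluated, and the node receives the child with the larger observed fitness.

A pedigree with $N$ matings uses $2N$ evaluations. Founders and blends are free. The pedigree may be random, provided it is drawn independently of the run.

Uniform crossover without selection is a blend of two nodes with equal weights. Bitwise mutation at rate $p\le1/2$ is a blend that gives weight $2p$ to a new founder. Mutating both children at the same rate before comparing them is also covered, since it has the same distribution as mutating both parents first.

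The PCEA of [7] is a random pedigree. Generation 0 consists of $P\ge2$ founders. Each later generation consists of $P$ matings, each of which independently chooses two distinct parents uniformly from the preceding generation.

For a pedigree $\Gamma$ and two existing nodes $x,y$, let $\Gamma[x,y]$ be a copy of $\Gamma$ in which every founder is replaced by an equal blend of $x$ and $y$. Our recursive algorithm is built from this operation. The pedigree $\Gamma_0$ is a PCEA with $O(\sigma)$ individuals and $O(\sigma)$ generations, which outputs the first member of its last generation. The pedigree $\Gamma_{t+1}$ consists of three steps.

1. Run $\Gamma_t$, with output $x$.
2. Run an independent copy of $\Gamma_t$, with output $y$.
3. Run a further independent copy as $\Gamma_t[x,y]$, and return its output.

## 3. A SINGLE SITE

At a site where two parents differ, selection gives the allele 1 a small advantage. We model this by the *$s$-process*, which places a single bit at each node. Founders receive fair bits, and blends copy as above. A mating copies its parents' bit if they agree. Otherwise it receives 1 with probability $(1+s)/2$. For a fixed pedigree, let $q_s(v)$ be the probability that node $v$ receives 0.

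The number of matings needed to make $q_s(v)$ small turns out to be governed by a deterministic problem, which we describe first.

### 3.1 Circuits and Their Resistance

A *circuit* is a finite sequence of nodes, one of which is the output. Each node is either a *source*, with no parents, or a *gate*, with two distinct earlier parents. We write $|C|$ for the number of nodes of a circuit $C$.

A *spread* is a set $S$ of nodes such that every gate in $S$ has a parent in $S$. Its *paid* nodes are its sources, together with those of its gates that have a parent outside $S$. One should think of $S$ as the nodes carrying a 0, and of the paid nodes as the places where this required bad luck. The *resistance* $r(C)$ is the least number of paid nodes in a spread containing the output. Define

$$\alpha=\inf\left\{\frac{\log|C|}{\log r(C)}\;:\;r(C)\ge2\right\}.$$

Thus $|C|\ge r(C)^\alpha$ for every circuit.

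**THEOREM 2.** *We have $1.1\le\alpha\le\log_2 3$.* ◇

PROOF. Two sources feeding one gate form a circuit of size 3 and resistance 2, which gives the upper bound. For the lower bound put $\gamma=1.1$.

Say that $S$ *grows from* a set of roots $R\subseteq S$ if every node of $S\setminus R$ has a parent in $S$. Its *price* is the number of nodes of $S\setminus R$ with a parent outside $S$. Let $d(u,v)$ be the least price of a set that contains $v$ and grows from $\{u\}$, or $\infty$ if there is none. Taking unions shows that $d(u,z)\le d(u,v)+d(v,z)$.

The *height* $h(v)$ is the minimum of $d(u,v)$ over all sources $u$. Sources have height 0 and gates have positive height. For all nodes $u,v$,

$$h(v)\le h(u)+d(u,v).\tag{3}$$

In particular, a gate is at most one higher than either of its parents.

We claim that, for every integer $L\ge1$, a circuit with a node $v$ of height at least $L$ has at least $L^\gamma$ gates. This implies the theorem. Indeed, in a circuit of resistance $r\ge2$ the output has height at least $r-1$. There are also at least $r$ sources, because the set of all nodes is a spread. Hence $|C|\ge(r-1)^\gamma+r\ge r^\gamma$.

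*Small $L$.* For $1\le j\le L$, the set $S_j=\{u:h(u)\ge j\}$ grows from $V_j=\{u:h(u)=j\}$ at price zero. Its first node therefore lies in $V_j$. If $j<L$ then $V_j$ cannot be a single node, since (3) would give $h(v)\le j$. So there are at least $2L-1$ gates. By convexity $2L-1\ge L^\gamma$ for $1\le L\le1000$, as this holds at both ends.

Now let $L>1000$, assume the claim for smaller values, and suppose that there are fewer than $L^\gamma$ gates. We use the induction hypothesis in the following form.

> (∗) Let $U$ be a set of gates, let $x\in U$, and let $1\le\ell<L$ be an integer. If $d(u,x)\ge\ell$ for every $u\notin U$, then $|U|\ge\ell^\gamma$.

To see this, form the circuit whose gates are $U$ and whose sources are their parents outside $U$. A set growing from a source in this circuit also grows from that node in the original circuit, at the same price. So $x$ has height at least $\ell$ in the new circuit.

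*Finding a narrow level.* Let $A(i)$ be the number of gates of height at most $i$. Put $w=1.2L^{0.1}$ and $J=\lfloor L/2\rfloor\ge0.4995L$. By (3) and (∗), at least $(L-J)^\gamma$ gates are higher than $J$. Therefore

$$A(J)-wJ<(1-2^{-1.1}-0.5994)L^\gamma<-0.065L^\gamma.$$

For $1\le i<L$, applying the induction hypothesis to the nodes up to the first member of $S_i$ gives $A(i)\ge i^\gamma$. The function $i^\gamma-wi$ decreases on $[0,L]$. Hence, for $0\le i\le L/6$,

$$A(i)-wi\ge(6^{-1.1}-0.2)L^\gamma>-0.061L^\gamma.$$

Let $j$ minimise $A(j)-wj$ over $\{0,\dots,J\}$. Then $L/6<j\le L/2$. By minimality, for every integer $\ell\ge0$,

$$\text{at most } w\ell \text{ gates have height in } (j-\ell,\,j].\tag{4}$$

*Merging the roots.* We start with $S=S_j$, growing from $V_j$, and enlarge $S$ until it grows from a single root. Choose $I\ge2$ with $|V_j|\le3\cdot2^{I/5}$, and put $R_I=V_j$. We perform rounds $i=I,I-1,\dots,1$, with radii $\rho_i=L/(2\cdot4^i)$. Round $i$ replaces the root set $R_i$ by $R_{i-1}$. We maintain that the nodes of $R_i$ have heights in $(j-\rho_i/3,\,j]$.

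In round $i$ the *ball* of a root $x$ is $\{u:d(u,x)<\rho_i\}$. To *attach* $x$ to a node $u$ of its ball means to add to $S$ a cheapest set that contains $x$ and grows from $\{u\}$. The round has three steps.

1. Every root whose ball contains a node higher than $j$ is attached to such a node, and ceases to be a root.
2. Among the other roots, choose a maximal family of disjoint pairs with intersecting balls. Attach both members of each pair to a common node of their balls, which replaces them as a root.
3. Keep the remaining roots.

Nodes higher than $j$ already belong to $S$ and have both parents there. So the enlarged set grows from $R_{i-1}$, and its price has risen by at most $|R_i|\rho_i$. By (3), the new roots are higher than $j-4\rho_i/3=j-\rho_{i-1}/3$. None is higher than $j$, so the condition on heights is maintained.

Let $\kappa_i$ be the number of roots kept in step 3, and put $D=\lceil\rho_i\rceil<L$. The balls of these roots are disjoint. They contain only gates, because $j-4\rho_i/3\ge j-L/6>0$. By (∗), each has at least $D^\gamma$ nodes. All these nodes have heights in $(j-\rho_i/3-D+1,\,j]$, an interval containing at most $4D/3$ integers. From (4) we obtain

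$$\kappa_i\le\tfrac43wD^{-0.1}\le1.6\,(L/\rho_i)^{0.1}<1.72\cdot2^{i/5}.$$

In particular $\kappa_2\le2$ and $\kappa_1\le1$.

We also have $|R_{i-1}|\le(|R_i|+\kappa_i)/2$. Since $(3+1.72)/2<3\cdot2^{-1/5}$, it follows that $|R_i|\le3\cdot2^{i/5}$ throughout. Thus $|R_2|\le3$, and then $|R_1|\le2$ and $|R_0|\le1$. The first node of $S$ must be a root, so $R_0=\{z\}$ for some $z$ with $h(z)\le j$.

These bounds give $|R_i|\le2^i$ for all $i$, so the final price is at most $\sum_{i=1}^I2^i\rho_i<L/2$. As $v\in S$, inequality (3) yields $h(v)<j+L/2\le L$. This contradiction proves the claim. □

### 3.2 From Circuits to Pedigrees

Any circuit can serve as the pattern for a recursion. The algorithm of section 2.2 comes from the circuit with three nodes.

**THEOREM 3.** *Fix a circuit $C$ with $k$ nodes and resistance $r\ge2$. For every $0<s\le1$ and every integer $t\ge0$ there is a random pedigree $\Gamma_t$ with $O(k^t/s^2)$ matings, whose output $v$ is a mating and satisfies*

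$$\mathbb E[q_s(v)]\le2^{-r^t}.$$

*The implied constant depends only on $k$.* ◇

PROOF. Write $e_t=\mathbb E[q_s(v)]$ for the output $v$ of $\Gamma_t$, and put $\varepsilon=2^{-k-1}$. Let $\Gamma_0$ be the PCEA with $T=\lceil4/(\varepsilon s)\rceil$ generations and population size $P=16T/\varepsilon$. We first show that $e_0\le\varepsilon$.

Let $p_g$ be the proportion of ones in generation $g$, with the pedigree revealed as the process runs. Given the past, the bits of the next generation are independent, and

$$\mathbb E[p_{g+1}\mid p_g]=p_g+\frac{P}{P-1}\,s\,p_g(1-p_g).$$

Thus $p_g\ge\frac12+Z_g$, where $Z_g$ is a martingale of mean zero. Its initial value and each of its increments have variance at most $1/(4P)$. By Kolmogorov's inequality, the probability that $p_g<1/4$ for some $g\le T$ is at most $4(T+1)/P\le8T/P$.

Since $\mathbb E[1-p_g]\ge\mathbb E[1-p_T]=e_0$, we obtain $\mathbb E[p_g(1-p_g)]\ge(e_0-8T/P)/4$. The total expected increase of $p_g$ is at most $1/2$, so summing over the generations gives

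$$e_0\le\frac2{sT}+\frac{8T}P\le\varepsilon.$$

To build $\Gamma_{t+1}$, go through the nodes of $C$ in order. Replace each source by an independent copy of $\Gamma_t$. Replace each gate by an independent copy of $\Gamma_t[x,y]$, where $x$ and $y$ are the outputs of the copies at its parents. The output is that of the copy at the output of $C$. This multiplies the number of matings by $k$.

If the bits at $x$ and $y$ agree, then every node of $\Gamma_t[x,y]$ has that bit. If they disagree, the blends that replace the founders receive independent fair bits, so the copy behaves exactly like $\Gamma_t$.

Say that a copy *fails* if it outputs 0 and either replaces a source or has disagreeing inputs. Given all earlier copies, each copy fails with probability at most $e_t$. The nodes of $C$ whose copies output 0 form a spread, and all its paid nodes have failed. An output of 0 therefore requires at least $r$ failures. By a union bound, $e_{t+1}\le2^ke_t^r$.

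Since $r\ge2$, this gives $2^ke_{t+1}\le(2^ke_t)^r$. The theorem follows from $2^ke_0\le1/2$. □

### 3.3 From Pedigrees to Circuits

The construction above spends $O(1/s^2)$ matings on each basic run. The next theorem shows that no pedigree can do essentially better than such constructions. The proof compresses $N$ matings into a circuit with $O(1+s^2N)$ nodes on average.

**THEOREM 4.** *Let $0<s\le1/4$. For every node $v$ of a fixed pedigree with $N$ matings,*

$$q_s(v)\ge4^{-(2+48s^2N)^{1/\alpha}}.$$

◇

PROOF. We generate the $s$-process in two stages. In the first stage each node receives a *label*, and the labels form a circuit.

- A founder creates a new label, which is a source.
- A blend copies the label of a node drawn from its distribution.
- A mating whose parents have the same label inherits it.
- At any other mating, with probability $2s$ a new label is created. It is a gate, whose parents are the labels of the two parents of the mating. Otherwise the mating copies one of these two labels, chosen uniformly.

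In the second stage each label is independently declared *unlucky*, with probability $1/2$ for a source and $1/4$ for a gate. A source has bit 0 exactly when it is unlucky. A gate copies its parents' bit if they agree, and otherwise has bit 0 exactly when it is unlucky. Each node of the pedigree takes the bit of its label.

To check that this is the $s$-process, run the two stages together, node by node. If the parents of a mating have different bits then they have different labels, and the mating receives 1 with probability

$$2s\cdot\tfrac34+(1-2s)\cdot\tfrac12=\frac{1+s}2.$$

The other cases are immediate.

Let $C$ be the random circuit consisting of the label of $v$, as output, and all its ancestors. If all paid nodes of a spread are unlucky, then the whole spread has bit 0. Given the labels, $v$ therefore has bit 0 with probability at least $4^{-r(C)}$. Using $r(C)\le|C|^{1/\alpha}$, $\alpha\ge1$, and Jensen's inequality twice,

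$$q_s(v)\ge4^{-\mathbb E[r(C)]}\ge4^{-(\mathbb E|C|)^{1/\alpha}}.$$

It remains to prove that $\mathbb E|C|\le2+48s^2N$.

Let $\beta_u$ be the probability that node $u$ creates a label. For each $u$ with $\beta_u>0$, condition on this event and consider two random sets of pedigree nodes. The set $B_u^-$ contains the nodes that carry $u$'s label. The set $B_u^+$ contains those that carry $u$'s label or a descendant of it.

Each of these sets can be generated node by node, without reference to the other labels. Both contain $u$, and neither contains an earlier node or a later founder. After $u$, a blend copies the membership of the node it draws. A mating belongs to the set if both parents do, and does not if neither does. If exactly one parent belongs, the parents necessarily have different labels. The mating then joins with probability $(1-2s)/2$ in the case of $B_u^-$, and $(1+2s)/2$ in the case of $B_u^+$.

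Let $\mu_u$ and $\nu_u$ be the distributions of $B_u^-$ and $B_u^+$. Let $m_u$ be the expected number of matings with exactly one parent in $B_u^-$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mu_u\|\nu_u)=m_u\cdot2s\log\frac{1+2s}{1-2s}\le12s^2m_u.$$

Put $a_u=\mathbb P(v\in B_u^+)$ and $b_u=\mathbb P(v\in B_u^-)$, still conditional on $u$ creating a label. By (1),

$$a_u\le2b_u+24s^2m_u.\tag{5}$$

We now sum over $u$. By the definition of $C$, we have $\sum_u\beta_ua_u=\mathbb E|C|$. Since $v$ has exactly one label, $\sum_u\beta_ub_u=1$. Since the parents of a mating carry at most two labels, $\sum_u\beta_um_u\le2N$. Multiplying (5) by $\beta_u$ and summing gives the required bound. □

## 4. ONEMAX WITH NOISE

In an actual run the sites are dependent, because selection acts on whole strings. We first show that the single-site process nevertheless gives bounds in both directions. Throughout this section $\sigma^2\ge n\ge64$, and

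$$s_-=\frac1{3\sigma},\qquad s_+=\frac2\sigma\le\frac14.$$

### 4.1 Comparison with a Single Site

**THEOREM 5.** *For a fixed pedigree run on noisy onemax, the following hold.*

1. *For every node $v$ and site $i$, $\mathbb P(X_i^v=0)\le q_{s_-}(v)$.*
2. *If $v$ is a mating with $q_{s_+}(v)\ge n^{-1/4}$, then the probability that either of its children is the all ones string is at most $2e^{-n^{1/4}/2}$.* ◇

PROOF. Consider a mating and condition on everything before it. Let $\Delta$ be the set of sites where the parents differ. For $i\in\Delta$, put $\xi_i=1$ if the first child has a one at site $i$, and $\xi_i=-1$ otherwise. Define $W_i$ in the same way for the selected child. The $\xi_i$ are independent fair signs, and the first child wins when $\sum_{i\in\Delta}\xi_i+\sqrt2\sigma\eta>0$, with $\eta\sim\mathcal N(0,1)$.

For $I\subseteq\Delta$, put $Z=\sum_{i\in\Delta\setminus I}\xi_i$, and let $F$ be the distribution function of the symmetric variable $Z+\sqrt2\sigma\eta$. As the children are exchangeable, every sign vector $(\omega_i)_{i\in I}$ satisfies

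$$\mathbb P(W_i=\omega_i\text{ for all }i\in I)=2^{1-|I|}\,F\Big(\sum_{i\in I}\omega_i\Big).\tag{6}$$

The density of $F$ is

$$F'(y)=\frac{\mathbb E\big[e^{-(y-Z)^2/(4\sigma^2)}\big]}{2\sqrt\pi\,\sigma}\le\frac1{3\sigma}.$$

For part 1, take $I=\{i\}$. When $|y|\le1$ we have $\mathbb E[(y-Z)^2]\le n\le\sigma^2$. Jensen's inequality then gives $F'(y)\ge e^{-1/4}/(2\sqrt\pi\sigma)\ge1/(6\sigma)$. Hence

$$\mathbb P(W_i=1)=F(1)\ge\frac{1+s_-}2.$$

In the $s$-process, the probability that a node receives 1 is a nondecreasing function of the earlier bits. We can therefore couple the run with an $s_-$-process, node by node, so that $X_i^v$ is always at least the bit at $v$. This proves part 1.

For part 2, put $m=\lfloor\sqrt n\rfloor\le\sigma$ and $I=\Delta\cap\{1,\dots,m\}$. Fix $i\in I$ and condition on the other signs $W_{i'}$ in $I$. Their sum $y$ satisfies $|y|\le m-1$, so $F(y\pm1)\ge\frac12-\frac m{3\sigma}\ge\frac16$. By (6), the conditional probability that $W_i=1$ is

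$$\frac12+\frac{F(y+1)-F(y-1)}{2\,(F(y+1)+F(y-1))}\le\frac12+\frac1\sigma=\frac{1+s_+}2.$$

By averaging, the same bound holds given only the signs in $I$ that precede $i$.

Now reveal the run node by node and, within each node, site by site. Use an independent uniform random number to generate each bit from its conditional distribution. For each site $i\le m$, use the same numbers to generate an $s_+$-process $(Y_i^v)_v$. These $m$ processes are independent. By monotonicity and induction, $X_i^v\le Y_i^v$ for every $v$ and every $i\le m$. Consequently, for a mating $v$ as in part 2,

$$\mathbb P(\mathbf X^v\text{ is all ones})\le(1-q_{s_+}(v))^m\le e^{-n^{1/4}/2}.$$

If either child is the all ones string, that string is selected with probability at least $1/2$. This accounts for the factor 2. □

### 4.2 The Best Pedigree

We can now prove the main run-time theorem.

**THEOREM 6.** *Consider onemax with Gaussian noise of variance $\sigma^2\ge n$, where $n$ is sufficiently large.*

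1. *The recursive algorithm of section 2.2, with the parameters given in the proof, succeeds with probability at least $1-1/n$ using $O(\sigma^2(\log n)^{\log_2 3})$ evaluations.*
2. *For every fixed $\varepsilon>0$, some pedigree succeeds with probability at least $1-1/n$ using $O(\sigma^2\log^{\alpha+\varepsilon}n)$ evaluations.*
3. *Every pedigree with $N\le10^{-4}\sigma^2\log^\alpha n$ matings succeeds with probability at most $2Ne^{-n^{1/4}/2}$.*

*Hence, for $n\le\sigma^2\le n^{O(1)}$, the least number of evaluations with which a pedigree can succeed with probability at least $1/2$ is $\sigma^2(\log n)^{\alpha+o(1)}$, where $1.1\le\alpha\le\log_2 3$.* ◇

PROOF. Take a circuit with $k$ nodes and resistance $r\ge2$. Apply theorem 3 with $s=s_-$ and $t=\lceil\log_r(2\log_2n)\rceil$. By theorem 5, each site of the output is 0 with probability at most $n^{-2}$. The output is a mating, so its string has been evaluated. A union bound over the sites gives success with probability at least $1-1/n$. The number of evaluations is

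$$O(\sigma^2k^t)=O\big(\sigma^2(\log n)^{\log k/\log r}\big).$$

The circuit with $k=3$ and $r=2$ gives part 1. The definition of $\alpha$ gives part 2.

For part 3 we may condition on the pedigree. As $\alpha\le2$, for large $n$ we have

$$2+48s_+^2N\le2+0.0192\log^\alpha n\le\frac{\log^\alpha n}{36}\le\left(\frac{\log n}6\right)^{\alpha}.$$

Theorem 4 now gives $q_{s_+}(v)\ge4^{-(\log n)/6}\ge n^{-1/4}$ at every node. Part 2 of theorem 5 and a union bound over the matings prove part 3. The final statement follows from parts 2 and 3 and theorem 2. □

### 4.3 Random Mating

Finally we show that the PCEA itself needs both logarithms. For $\sigma^2=n$ the following theorem matches the upper bound of [7].

**THEOREM 7.** *Let $\sigma^2\ge n$ with $n$ sufficiently large, and let $0<\delta<1$. For every population size $P\ge2$ and every $N\le\delta\sigma^2\log^2(n)/5000$, the probability that the PCEA succeeds within its first $N$ matings is at most $\delta+2Ne^{-n^{1/4}/2}$.* ◇

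PROOF. Put $s=s_+$. By theorem 5 it suffices to show that, with probability at least $1-\delta$ over the pedigree, each of the first $N$ matings $v$ has $q_s(v)\ge n^{-1/4}$.

A mating $v$ with parents $a$ and $b$ satisfies $q_s(v)\ge(1-s)(q_s(a)+q_s(b))/2$. Let $G=\lfloor\sigma\log(n)/20\rfloor$. In every pedigree of the PCEA, the nodes up to generation $G$ therefore have

$$q_s(v)\ge\tfrac12e^{-2sG}\ge\tfrac12n^{-1/5}\ge n^{-1/4}.$$

If $PG\ge N$ we are done. Otherwise $G\ge\sigma\log(n)/40$ gives $P\le\delta\sigma\log(n)/125$. Put $T=\lceil\sigma\rceil\le G$, and let $E$ be the event that all bits in generation $T$ are 0. On $E$ all later bits are 0 as well, so we need only bound the probability of $E$ from below.

First take the neutral process, with bias 0, in which each mating copies a uniformly chosen parent. Trace the bits of generation $T$ backwards, as in the coalescent [4], and let $K_g$ be their number of distinct ancestors $g$ generations earlier. Averaged over the pedigree, these ancestors choose their predecessors independently and uniformly. Since $K_g\le P$, the Bonferroni inequalities give

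$$\mathbb E[K_{g+1}\mid K_g]=P\left(1-(1-1/P)^{K_g}\right)\le K_g-\frac{K_g(K_g-1)}{3P}.$$

So $y_g=\mathbb E[K_g]-1$ satisfies $y_{g+1}\le y_g-y_g^2/(3P)$. Its reciprocal increases by at least $1/(3P)$ at each step, whence $y_T\le3P/T$.

By Markov's inequality, with probability at least $1-\delta$ the pedigree is such that the conditional expectation of $K_T$ is at most $1+3P/(\delta T)$. Fix such a pedigree. Let $\mu$ and $\nu$ be the distributions of the bits up to generation $T$ with bias $0$ and $s$ respectively. The founders' bits are fair, so

$$\mu(E)=\mathbb E\big[2^{-K_T}\big]\ge2^{-1-3P/(\delta T)}.$$

In the sum in (2), a mating contributes a factor $1/(1-s^2)$ if its parents disagree, and a factor 1 otherwise. Summing out the bits from last to first bounds the sum by $(1-s^2)^{-PT}\le e^{2s^2PT}$. Using $\sigma\le T\le2\sigma$, we find

$$-\log\nu(E)\le2\log(2)\left(1+\frac{3P}{\delta T}\right)+2s^2PT\le2+\frac{21P}{\delta\sigma}\le2+0.168\log n.$$

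For large $n$ this is at most $\frac14\log n$, as required. □

## 5. CONCLUSION

At noise variance $n$, the $O(n\log^2n)$ bound of [7] is exact for the PCEA. Rearranging the matings reduces it to $O(n(\log n)^{\log_2 3})$, although the constants in our construction are too large to be practical. No pedigree does better than $\Omega(n\log^{1.1}n)$. The $\Theta(n\log n)$ run time conjectured in [7] for onemax without noise therefore cannot extend to this noisy problem, under any mating scheme chosen in advance.

The recursive algorithm gains because it tolerates fixation. Its populations are small enough to lose the correct allele at many sites, but a lost allele can be recovered from an independent run. The limit comes from the way paired crossover stores evidence. A vote keeps a count at each site, whereas a mating keeps one bit, and passes on a wrong allele from a single parent with probability close to one half.

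Two questions remain. The first is the value of $\alpha$. We conjecture that it is $\log_2 3$, in which case theorem 6 would make the three-run recursion optimal among pedigrees up to a constant factor. A single circuit with fewer than $r^{\log_2 3}$ nodes and resistance $r$ would refute this and give a faster algorithm. The second is whether the lower bound survives when fitness values may guide the choice of mates, when strings may be resampled, or when selection may compare strings of different parentage. Our proofs do not cover those algorithms.

## 6. REFERENCES

[1] R. B. Boppana. Amplification of probabilistic Boolean formulas. In *Proceedings of the 26th Annual Symposium on Foundations of Computer Science*, pages 20–29, 1985.

[2] T. Friedrich, T. Kötzing, M. S. Krejca, and A. M. Sutton. The compact genetic algorithm is efficient under extreme Gaussian noise. *IEEE Transactions on Evolutionary Computation*, 21(3):477–490, 2017.

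[3] C. Gießen and T. Kötzing. Robustness of populations in stochastic environments. *Algorithmica*, 75(3):462–489, 2016.

[4] J. F. C. Kingman. The coalescent. *Stochastic Processes and their Applications*, 13(3):235–248, 1982.

[5] S. M. Krone and C. Neuhauser. Ancestral processes with selection. *Theoretical Population Biology*, 51(3):210–237, 1997.

[6] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262:191–208 and 281–297, 1956.

[7] A. Prügel-Bennett, J. Rowe, and J. Shapiro. Run-time analysis of population-based evolutionary algorithm in noisy environments. In *Foundations of Genetic Algorithms XIII*, pages 69–75. ACM, 2015.

[8] J. E. Rowe and Aishwaryaprajna. The benefits and limitations of voting mechanisms in evolutionary optimisation. In *Foundations of Genetic Algorithms XV*, pages 34–42. ACM, 2019.

[9] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2):197–227, 1990.

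[10] D. Sudholt and C. Witt. On the choice of the update strength in estimation-of-distribution algorithms and ant colony optimization. *Algorithmica*, 81(4):1450–1489, 2019.
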